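# A short proof of m-out-of-n bootstrap consistency for sample quantiles of discrete data

Claude

*Autonomous unpublished manuscript*

**Abstract** Jentsch and Leucht proved that the m-out-of-n bootstrap consistently estimates the joint law of finitely many uncentered sample quantiles when the support of the data has no accumulation point. Their theorem covers i.i.d. data with $m\to\infty$ and $m/n\to0$. It also covers stationary $\tau$-dependent data with $\sum_h h\tau(h)<\infty$, resampled in blocks of length $l\to\infty$ with $l/m\to0$. We give a short proof under the same assumptions. One variance bound shows that the conditional characteristic function of the bootstrap sum is within $O_P(\sqrt{m/n})$ of a deterministic product. No analysis of the bootstrap mean or covariance, no cumulants and no conditional Lindeberg condition are needed. Besides basic facts on weak convergence, we quote only the central limit theorem (CLT) for stationary ergodic martingale differences. We also verify that the relevant limiting variances are positive, and a short supplement weakens the dependence condition to $\sum_h\tau(h)<\infty$.

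**Keywords** Block bootstrap · Characteristic function · Count processes · m-out-of-n bootstrap · Martingale approximation

## 1 Introduction

The bootstrap of Efron (1979) can fail for sample quantiles of discrete data. If the quantile level is a value of the cumulative distribution function (cdf), the sample quantile keeps fluctuating between two support points, and the bootstrap does not recover their probabilities. Jentsch and Leucht (2016, Theorems 8 and 9) showed that a resample of size $m=o(n)$ repairs this, both for independent data and for time series. This main result of their paper is our subject. We do not treat their results on mid-quantiles or confidence sets.

For observations $X_1,\dots,X_n$ with cdf $F$ and empirical cdf $\widehat F_n$, let $\widehat Q_p=\inf\{x:\widehat F_n(x)\ge p\}$ for $p\in(0,1)$. Define $\widehat F^*_m$ and $\widehat Q^*_{p,m}$ in the same way from a bootstrap sample of size $m$. We write $P^*$ and $E^*$ for probability and expectation given the data. Since

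$$
\widehat Q_p\le x\iff \widehat F_n(x)\ge p,\qquad \widehat Q^*_{p,m}\le x\iff \widehat F^*_m(x)\ge p,\tag{1}
$$

the problem concerns sums of indicators, and the critical case is $F(x)=p$. This suggests centering $\widehat F_m^*(x)$ at the true value $F(x)$ throughout. The coin flip example of Jentsch and Leucht shows what is gained.

*Toy example: a fair coin.* Let the $X_t$ be i.i.d. and uniform on $\{0,1\}$, put $\widehat\theta_n=\widehat F_n(0)$, and resample single observations. The bootstrap median is $0$ exactly when $Z^*=\sqrt m(\widehat F^*_m(0)-1/2)$ is nonnegative. We have

$$
E^*e^{iuZ^*}=\Big(\cos\frac{u}{2\sqrt m}+i(2\widehat\theta_n-1)\sin\frac u{2\sqrt m}\Big)^m .
$$

Deleting the sine term changes this power by at most $|u|\sqrt m\,|\widehat\theta_n-1/2|=O_P(\sqrt{m/n})$. What remains is nonrandom and tends to $e^{-u^2/8}$. Hence $P^*(Z^*\ge0)\to1/2$ in probability if $m\to\infty$ and $m/n\to0$.

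We show that this computation carries over to blocks of dependent data. The original proof takes a different route. It imports a CLT for weakly dependent arrays from Leucht and Neumann (2013) and then proves a block bootstrap CLT in three stages. It controls edge effects in the bootstrap mean, shows that the bootstrap covariance converges by bounding fourth-order cumulants, and checks a conditional Lindeberg condition by fourth moments.

The closest alternatives we know concern the block bootstrap for means. Radulović (1996), for strongly mixing data, and Tewes et al. (2019), in a general framework, use uniform integrability in place of higher moments. The latter authors also exploit that the bootstrap law is a convolution power of a subsampling law. We borrow both ideas. Their route still passes through consistency of the subsampling law, consistency of its variance, and a limit theorem for its convolution powers. For quantiles one would then have to undo the centering at the bootstrap mean. Because $m=o(n)$, the single estimate (5) below lets us replace these steps by a Taylor expansion of a nonrandom characteristic function.

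The other tools are classical. Bounding the variance of an average over blocks is the basic device of subsampling (Politis and Romano 1994). For other uses of $m=o(n)$, see Lahiri (1995) and Bickel et al. (1997). The martingale approximation is that of Gordin (1969). The use of two bootstrap replicates goes back to Hoeffding (1952); see Bücher and Kojadinovic (2019). The link between degenerate sums and coboundaries goes back to Leonov (1961); see also Janson (2013). Exponentiating the coboundary of an indicator is a familiar step in ergodic theory, as in Petersen (1973).

Section 2 states the results and Sect. 3 concludes. All proofs are in the Appendix.

## 2 Bootstrapping sample quantiles

### 2.1 General setup

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary, with values in a set $V\subset\mathbb R$ that has no accumulation point in $\mathbb R$. Put $\mathcal F_s=\sigma(X_t,\,t\le s)$. We use the coefficients of Dedecker and Prieur (2005) in the form adopted by Jentsch and Leucht.

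**Definition 1** For integrable $X_0$ and $h\ge1$, let

$$
\tau(h)=\sup_{k\ge1}\ \sup_{h\le t_1<\dots<t_k}\frac1k\,E\sup_f\Big|\int f\,dP^{(X_{t_1},\dots,X_{t_k})\mid\mathcal F_0}-Ef(X_{t_1},\dots,X_{t_k})\Big|,
$$

where $f$ ranges over the real functions on $\mathbb R^k$ that are 1-Lipschitz for the $\ell^1$-norm. The process is *$\tau$-dependent* if $\tau(h)\to0$. For an i.i.d. sequence, integrable or not, we set $\tau(h)=0$.

We use the definition only as follows. Let $f:V^k\to\mathbb C$ be bounded and $L$-Lipschitz, and let $\xi=f(X_{t_1},\dots,X_{t_k})$ with $s+h\le t_1<\dots<t_k$. Then, for every bounded $\mathcal F_s$-measurable $U$,

$$
E\big|E(\xi\mid\mathcal F_s)-E\xi\big|\le 2Lk\,\tau(h),\qquad |\operatorname{cov}(U,\xi)|\le2Lk\,\|U\|_\infty\tau(h).\tag{2}
$$

For the first bound, extend the real and imaginary parts of $f$ to $L$-Lipschitz functions on $\mathbb R^k$. The second follows by conditioning on $\mathcal F_s$. Each indicator $1(\cdot\le x)$ is Lipschitz on $V$, because $V\cap(x,x+\delta)=\emptyset$ for some $\delta>0$.

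### 2.2 The m-out-of-n bootstrap

Choose integers $1\le l\le m\le n$, where $l$ and $m$ may depend on $n$. Draw $\lceil m/l\rceil$ blocks independently and uniformly from

$$
(X_{s+1},\dots,X_{s+l}),\qquad s=0,\dots,n-l.
$$

The first $m$ entries of their concatenation form the bootstrap sample $X_1^*,\dots,X_m^*$. For $l=1$ this is the i.i.d. m-out-of-n bootstrap.

Fix $p_1,\dots,p_d\in(0,1)$, and let $\widehat Q=(\widehat Q_{p_j})_{j\le d}$ and $\widehat Q^*_m=(\widehat Q^*_{p_j,m})_{j\le d}$. Inequalities between vectors are meant componentwise.

**Theorem 2** (Consistency of the m-out-of-n bootstrap) *In the setup of Sect. 2.1, let $m/n+l/m\to0$, and suppose that either*

(a) *the $X_t$ are i.i.d. and $l=1$, or*

(b) *the process is $\tau$-dependent with $\sum_{h\ge1}h\tau(h)<\infty$, and $l\to\infty$.*

*Then*

$$
\sup_{x\in\mathbb R^d}\big|P^*(\widehat Q^*_m\le x)-P(\widehat Q\le x)\big|\xrightarrow{P}0 .
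$$

Cases (a) and (b) are Theorems 8 and 9 of Jentsch and Leucht (2016). We prove them together.

**Remark 3** (Positive variances) If $F(x)=p$, passing to the limit in (1) requires the normal limit of $\sqrt n(\widehat F_n(x)-F(x))$ to have no atom at zero. For dependent data this needs an argument, since long-run variances can vanish in general. The original proof uses positivity without verifying it. Lemma 6 shows that it follows from the assumptions.

The factor $h$ in condition (b) is used at only one place in our proof, and a few more lines remove it.

**Proposition 4** (Summable coefficients suffice) *Theorem 2 remains true if $\sum_h h\tau(h)<\infty$ is replaced by $\sum_h\tau(h)<\infty$ in* (b).

## 3 Conclusion

The proof separates the roles of the three tuning conditions. The condition $m/n\to0$ lets us replace resampled blocks by independent blocks with the true law. The condition $l/m\to0$ makes each block negligible. For dependent data, $l\to\infty$ gives the sum the correct covariance.

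Our bootstrap lemma does not cover $m=n$, unlike the auxiliary Theorem 22 of Jentsch and Leucht (2016). Nothing is lost for Theorem 2, which fails for $m=n$ by their Theorem 1.

## Appendix: Proofs and auxiliary results

For fixed $x\in\mathbb R^d$, put

$$
Y_t=\big(1(X_t\le x_j)-F(x_j)\big)_{j\le d},\qquad Z_k=\frac1{\sqrt k}\sum_{t=1}^kY_t,\qquad Z^*_m=\sqrt m\big(\widehat F^*_m(x_j)-F(x_j)\big)_{j\le d}.
$$

Let $Z_m^{**}$ be a copy of $Z^*_m$ computed from a second, conditionally independent bootstrap sample. Superscripts $(j)$ denote components. Constants $C$ may depend on the process, on $x$ and on a fixed $u\in\mathbb R^d$, but not on $n,m,l,k$ or $h$.

### Proofs of the main results

*Proof of Theorem 2* Fix $x$ and let $c=(p_j-F(x_j))_{j\le d}$. By (1),

$$
\{\widehat Q\le x\}=\{Z_n\ge\sqrt n\,c\},\qquad\{\widehat Q^*_m\le x\}=\{Z^*_m\ge\sqrt m\,c\}.
$$

Lemmas 6 and 7 below show that $Z_n\to Z$ and $(Z_m^*,Z_m^{**})\to(Z,\widetilde Z)$ in distribution, where $Z$ is centered normal and $\widetilde Z$ is an independent copy.

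Let $A=\emptyset$ if some $c_j>0$, and otherwise let $A=\{z: z^{(j)}\ge0\text{ whenever }c_j=0\}$. The nonzero thresholds above diverge. By tightness, the two events therefore differ from $\{Z_n\in A\}$ and $\{Z_m^*\in A\}$ by events of probability $o(1)$.

If $c_j=0$, then $0<F(x_j)<1$, so $Z^{(j)}$ has positive variance by Lemma 6. Hence $P(Z\in\partial A)=0$. With $H=P(Z\in A)$, we obtain $P(\widehat Q\le x)\to H$ and $E\,P^*(\widehat Q_m^*\le x)\to H$, as well as

$$
E\big[P^*(\widehat Q^*_m\le x)^2\big]=P(Z_m^*\in A,\ Z_m^{**}\in A)+o(1)\to H^2 .
$$

By Chebyshev's inequality,

$$
P^*(\widehat Q^*_m\le x)-P(\widehat Q\le x)\xrightarrow{P}0\qquad\text{for each }x\in\mathbb R^d.\tag{3}
$$

For uniformity, choose $a_1<a_2$ with $F(a_1)<\min_jp_j$ and $F(a_2)>\max_jp_j$. For each single quantile, the argument above gives $H=0$ at $a_1$ and $H=1$ at $a_2$. Sample quantiles take values in $V$. Thus $\widehat Q$ and $\widehat Q_m^*$ lie in the finite set $B=(V\cap[a_1,a_2])^d$ with probability tending to one. The supremum in the theorem is at most

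$$
\sum_{q\in B}\big|P^*(\widehat Q_m^*=q)-P(\widehat Q=q)\big|+P^*(\widehat Q^*_m\notin B)+P(\widehat Q\notin B).
$$

Each $q\in B$ is the only point of $V^d$ in a small half-open box. Inclusion–exclusion over the corners of that box and (3) show that each summand is $o_P(1)$. □

*Proof of Proposition 4* This supplement is not needed for Theorem 2 and is best read after Lemma 6. That lemma is the only step that uses more than $\sum_h\tau(h)<\infty$.

Under the weaker condition, the variables $g_t$ and the martingale differences $D_t$ in (4) are still defined in $L^1$, by (2). Fix $u$, and let $Y_t,g_t,D_t,Z_k$ now stand for their scalar products with $u$. Since $|EY_0Y_h|\le C\tau(h)$,

$$
EZ_k^2\to\sigma^2:=EY_0^2+2\sum_{h\ge1}EY_0Y_h=E(Y_0^2+2Y_0g_0).
$$

We claim that $ED_1^2=\sigma^2$. Let $\psi_K(z)=z^2$ for $|z|\le K$, and $\psi_K(z)=2K|z|-K^2$ otherwise. As $K\uparrow\infty$,

$$
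R_K:=\psi_K(g_0+D_1)-\psi_K(g_0)-\psi_K'(g_0)D_1=2D_1^2\int_0^1(1-s)\,1(|g_0+sD_1|\le K)\,ds\ \uparrow\ D_1^2 .
$$

The term $\psi_K'(g_0)D_1$ has mean zero, and $g_0+D_1=g_1+Y_1$ has the law of $g_0+Y_0$. Therefore

$$
ER_K=E\big[\psi_K(g_0+Y_0)-\psi_K(g_0)\big].
$$

The last integrand is bounded in modulus by the integrable variable $2|Y_0|(|g_0|+|Y_0|)$. Monotone and dominated convergence prove the claim.

Finally, $(g_0-g_k)/\sqrt k\to0$ in probability. The martingale CLT and the positivity argument in Lemma 6 now apply unchanged. □

### Auxiliary results

The assumptions of Theorem 2 are in force. We quote the following theorem of Billingsley (1961) and Ibragimov (1963): *if $(D_t)$ is a strictly stationary, ergodic sequence of real square-integrable martingale differences, then $k^{-1/2}\sum_{t=1}^kD_t\to\mathcal N(0,ED_0^2)$ in distribution.*

**Lemma 5** (Zero–one law) *A bounded random variable $U$ that has an $\mathcal F_s$-measurable version for every $s$ is a.s. constant. In particular, $(X_t)$ is ergodic.*

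*Proof* The indicator of an event $\{X_{t_1}\le y_1,\dots,X_{t_k}\le y_k\}$ is a Lipschitz function on $V^k$. Letting $s\to-\infty$ in (2) shows that it is uncorrelated with $U$. These events form a $\pi$-system generating $\sigma(X_t,\,t\in\mathbb Z)$, so $U=EU$ a.s.

A shift-invariant event can be approximated by events depending on finitely many coordinates, and these can be shifted into any $\mathcal F_s$. Its indicator is therefore such a $U$. □

**Lemma 6** (CLT with positive variances) *There is a centered normal vector $Z$ such that $Z_k\to Z$ in distribution and $E(u'Z_k)^2\to E(u'Z)^2$ for every $u\in\mathbb R^d$. If $0<F(x_j)<1$, then $\operatorname{var}Z^{(j)}>0$.*

*Proof* The variables $e_h=|E(Y_h\mid\mathcal F_0)|$ are uniformly bounded, and $Ee_h\le C\tau(h)$ by (2). Hence

$$
E\Big(\sum_{h\ge1}e_h\Big)^2\le2\sum_{h\ge1}\sum_{k=1}^hE\,e_ke_h\le C\sum_{h\ge1}h\tau(h)<\infty .
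$$

We may thus define the stationary, square-integrable, $\mathcal F_t$-measurable vectors

$$
g_t=\sum_{h\ge1}E(Y_{t+h}\mid\mathcal F_t),\qquad D_t=Y_t+g_t-g_{t-1}.\tag{4}
$$

Since $E(Y_t+g_t\mid\mathcal F_{t-1})=g_{t-1}$, the $D_t$ are martingale differences. They are ergodic by Lemma 5. Moreover,

$$
Z_k-\frac1{\sqrt k}\sum_{t=1}^kD_t=\frac{g_0-g_k}{\sqrt k}\to0\quad\text{in }L^2 .
$$

The martingale CLT, the Cramér–Wold device and orthogonality of the $D_t$ give the first assertion, with $Z\sim\mathcal N(0,ED_0D_0')$.

Suppose that $\operatorname{var}Z^{(j)}=0$. Then $D_t^{(j)}=0$ a.s., that is,

$$
g_t^{(j)}-g_{t-1}^{(j)}=F(x_j)-1(X_t\le x_j).
$$

So $U_t=\exp(2\pi i g_t^{(j)})$ satisfies $U_t=e^{2\pi iF(x_j)}U_{t-1}$. Thus $U_0$ is a constant multiple of every $U_s$, and it is a.s. constant by Lemma 5. Stationarity gives $U_1=U_0$, so $F(x_j)$ is an integer. □

**Lemma 7** (Bootstrap CLT) *Unconditionally, $(Z^*_m,Z_m^{**})\to(Z,\widetilde Z)$ in distribution, where $\widetilde Z$ is an independent copy of $Z$.*

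*Proof* Fix $u\in\mathbb R^d$ and put $\sigma^2=E(u'Z)^2$. Let $N=n-l+1$ and write $m=bl+r$ with $0\le r<l$. For $0\le k\le l$, define

$$
S_{s,k}=\frac1{\sqrt m}\sum_{t=s+1}^{s+k}u'Y_t,\qquad \widehat\varphi_k=\frac1N\sum_{s=0}^{N-1}e^{iS_{s,k}},\qquad\varphi_k=E\widehat\varphi_k=Ee^{iS_{0,k}} .
$$

The blocks are drawn independently, so

$$
\chi_n(u):=E^*e^{iu'Z_m^*}=\widehat\varphi_l^{\,b}\,\widehat\varphi_r .
$$

*Step 1: removing the randomness.* Let $1\le k\le l$ and $\xi_s=e^{iS_{s,k}}-1$. From $|\xi_s|\le|S_{s,k}|$ and Lemma 6,

$$
\|\xi_s\|_\infty\le Ck/\sqrt m,\qquad E|\xi_s|^2\le Ck/m .
$$

For $0\le h<k$, the Cauchy–Schwarz inequality gives $|\operatorname{cov}(\xi_0,\xi_h)|\le Ck/m$. For $h\ge k$, note that $\xi_0$ is $\mathcal F_k$-measurable and that $\xi_h$ is a $C/\sqrt m$-Lipschitz function of $X_{h+1},\dots,X_{h+k}$. So (2) gives $|\operatorname{cov}(\xi_0,\xi_h)|\le Ck^2\tau(h-k+1)/m$. Summing over $h$,

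$$
E|\widehat\varphi_k-\varphi_k|^2\le\frac2N\sum_{h\ge0}|\operatorname{cov}(\xi_0,\xi_h)|\le\frac{Ck^2}{mN}.\tag{5}
$$

For $k=0$ the left-hand side vanishes. Since $|\prod z_j-\prod w_j|\le\sum|z_j-w_j|$ for complex numbers of modulus at most one,

$$
E\big|\chi_n(u)-\varphi_l^b\varphi_r\big|\le\frac{C(bl+r)}{\sqrt{mN}}=C\sqrt{\frac mN}\to0 .\tag{6}
$$

*Step 2: the deterministic product.* Put $T_k=u'Z_k$ and $\varepsilon=\sqrt{l/m}$, so that $\varepsilon\to0$ and $\varphi_l=Ee^{i\varepsilon T_l}$. By Lemma 6, the nonnegative variables $T_k^2$ converge in distribution, and their means converge to the mean of the limit. They are therefore uniformly integrable (Billingsley 1999, Theorem 3.6). As $ET_l=0$, Taylor's formula yields

$$
\Big|\varphi_l-1+\frac{\varepsilon^2}2ET_l^2\Big|\le\varepsilon^2E\big[T_l^2\min(1,\varepsilon|T_l|)\big]=o(\varepsilon^2).
$$

In case (a), $ET_k^2=\sigma^2$ for every $k$. In case (b), $ET_l^2\to\sigma^2$ because $l\to\infty$. Since $b\varepsilon^2\to1$, we get $\varphi_l^b\to e^{-\sigma^2/2}$ in both cases. Also $|\varphi_r-1|\le E|S_{0,r}|\le C\varepsilon\to0$.

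Together with (6), this shows that $\chi_n(u)\to Ee^{iu'Z}$ in $L^1$ for every $u$. As $|\chi_n|\le1$, for all $u,v\in\mathbb R^d$,

$$
Ee^{iu'Z_m^*+iv'Z_m^{**}}=E\big[\chi_n(u)\chi_n(v)\big]\to Ee^{iu'Z}\,Ee^{iv'Z}.
$$

Lévy's continuity theorem completes the proof. □
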